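# Sharp Rates and Efficient Algorithms for Group-Sparse Transfer Learning of Word Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Word embeddings for a specialized domain must often be learned from little text. When only $s$ of $d$ words change meaning relative to a large general corpus, Xu, Zhao, Bastani and Bastani (2021) showed how to transfer rank-$r$ embeddings with a group-sparse penalty. Their error bound grows with the size of the shift and with the condition number of the embeddings. Under weaker assumptions, we prove a bound whose leading terms depend on neither, and which never exceeds a constant multiple of theirs. We prove a matching lower bound. For well-spread embeddings, we attain the resulting minimax rate in polynomial time from $\mathcal O(s(r+\log(d/s)))$ gaussian domain measurements, which is the smallest possible order. For word co-occurrence counts of comparable frequency, our algorithm improves the earlier error bound by a further factor of order $d/\log d$.

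*Key words:* word embeddings, transfer learning, group sparsity, matrix factorization, minimax rates

## 1. Introduction

Analysts who work with clinical notes, financial filings or product reviews usually begin by mapping each word to a vector. Vectors trained on a general corpus are precise, but they misrepresent words with a technical meaning, such as "strike" in finance. Vectors trained on domain text have the right meanings, but they are noisy because such text is scarce.

Xu, Zhao, Bastani and Bastani (2021), hereafter XZBB, model this tradeoff with two embedding matrices $U_p^*,U_g^*\in\mathbb R^{d\times r}$ that differ in $s$ rows. They observe $n_p$ *proxy* measurements of $U_p^*U_p^{*\top}$ and $n_g$ *gold* measurements of $U_g^*U_g^{*\top}$. Their main theorem bounds the $\ell_{2,1}$ error by a multiple of $s\sqrt{(r+\log d)/n_g}+d\sqrt{r/n_p}$.

The multiplier, however, contains the largest singular value of $U_g^*$ and a bound $L$ on the total shift $\|U_g^*-U_p^*\|_{2,1}$. Since $L$ is a sum over $s$ words, it typically grows with $s$. It is natural to ask whether these costs are real, and whether an efficient method can avoid them.

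Our main finding is that they are not real. For well-spread embeddings, the minimax error is
$$
\frac1{\sigma_r(U_p^*)}\left(\sigma_g\, s\sqrt{\frac{r+\log(ed/s)}{n_g}}+\sigma_p\, d\sqrt{\frac r{n_p}}\right) \tag{1}
$$
up to absolute constants, where $\sigma_g,\sigma_p$ are the noise levels. We prove four results.

- **General designs (Theorem 1).** Under a subset of the assumptions of XZBB, we remove $L$, the largest singular value and the smoothness constant from the gold term. The gain is at least the condition number, and it reaches order $\sqrt d$ even when the spectrum is flat. An interaction term remains. It vanishes as $n_p$ grows and is always dominated by the earlier bound.
- **Computation (Theorem 2).** For nearly isometric designs and well-spread embeddings, a thresholding algorithm attains (1) in logarithmically many iterations, with no interaction term.
- **Word counts (Corollary 2).** The same algorithm adapts to the small variance of co-occurrence counts.
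- **Optimality (Theorem 3).** No estimator improves on (1).

If $L$ and all conditioning parameters are treated as constants, (1) improves the earlier rate only in the logarithm. The lower bound shows that nothing more is possible in that regime.

There are two technical obstacles. First, the noise interacts with a term that is quadratic in the shift. Bounding that term separately is what produces $L$, so we treat the whole fitted response as one polynomial map. Second, the error in the pre-trained embeddings is not sparse. We absorb it in a correction of small nuclear norm, and show that the two components contribute additively to the error.

### 1.1. Related Literature

Theorem 1 of XZBB is the closest result and, to our knowledge, the best previous bound for this model. Their Theorem 2 extends it to local minima under a further curvature assumption. They give no lower bound.

Sparse shifts in linear regression were studied by Bastani (2021) and Li et al. (2022). Lim and Kolar (2026) give upper and lower bounds for row-wise shifts in multi-output regression. These models are linear in the shift. Recent work on matrix transfer considers related completion tasks (Liu et al. 2025), shared subspaces (He et al. 2024), and inherited subspaces with entrywise edits (Chen et al. 2026). Yan and Levin (2025) study noisy networks with node-sparse differences. These papers do not address a row-sparse change of the factor observed through general linear measurements.

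We borrow several ideas. Running a Lasso on denoised responses is due to Paul et al. (2008). Our denoiser combines a complexity penalty (Birgé and Massart 2001) with a nuclear-norm penalty, in the spirit of the sparse-plus-dense fits of Chernozhukov et al. (2017). Our concentration lemma combines classical bounds on sign patterns and VC classes. Related arguments appear in Bilyk and Lacey (2015) and Depersin (2020), and Zhang and Kileel (2023) cover polynomial images by other means. Our algorithm joins iterative hard thresholding (Blumensath and Davies 2009) with a fixed version of the preconditioner of Tong et al. (2021). The lower bound adapts group-sparse packings (Lounici et al. 2011) to a rotation-invariant loss.

## 2. Problem Formulation

We recall the observation model (§2.1) and the transfer model (§2.2), and then define our estimator (§2.3).

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a matrix $B$, $\|B\|_{2,1}$ is the sum of its row norms and $\|B\|_{2,0}$ is its number of nonzero rows. The matrix $B_S$ keeps the rows in $S$ and sets the others to zero. Let $\operatorname{sym}(Z)=(Z+Z^\top)/2$. The letters $C,c$ denote positive absolute constants.

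For a failure probability $\delta\in(0,1)$, put $t=\log(10/\delta)$ and $t_d=t+\log d$. We assume $t\le d$ throughout. Finally, let
$$
m_k=k\big(r+\log(ed/k)\big),\qquad m_0=0,\qquad m=m_s .
$$

### 2.1. Matrix Sensing

A sample has the form $X=\mathcal A(\Theta^*)+\epsilon\in\mathbb R^n$, where $\Theta^*=U^*U^{*\top}$ and $\mathcal A(\Theta)_i=\langle A_i,\Theta\rangle$. The noise coordinates are independent and $\sigma$-subgaussian, with $\sigma>0$.

We write $\bar{\mathcal A}=\mathcal A/\sqrt n$ and $\tau=\sigma/\sqrt n$. A design is *isometric* if $\|\bar{\mathcal A}(Z)\|=\|Z\|_F$ for all $Z$. It is *gaussian* if the $A_i$ have independent $N(0,1)$ entries, independent of the noise.

Embeddings are identified only up to rotation, so our loss is
$$
\ell(\widehat U,U^*)=\min_{R^\top R=\mathbf I}\|\widehat U-U^*R\|_{2,1}.
$$

**Remark 1.** XZBB define their loss through the Frobenius-optimal rotation. The quantity that their proof bounds is $\|\widehat U-U_g^*R\|_{2,1}$, where $R$ aligns the proxy embeddings with their estimate. Our upper bounds control that same quantity. Our lower bound holds for every choice of rotation.

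**Word embeddings.** In the count model of XZBB, a corpus of length $n$ gives $n$ Bernoulli variables with mean $\Theta^{*(j,k)}$ for each ordered pair $(j,k)$, all independent. We write $Y$ for the matrix of their averages. After the observations are multiplied by $d$, this is an isometric design.

### 2.2. Transfer Learning

We observe independent proxy and gold samples, marked by subscripts $p$ and $g$. The shift $\Delta^*=U_g^*-U_p^*$ vanishes outside a set $J$ of $s\ge1$ rows. Let $\sigma_*=\sigma_r(U_p^*)>0$, and let $K\ge1$ satisfy
$$
\|U_g^*x\|\le K\|U_p^*x\|\qquad\text{for all }x\in\mathbb R^r .
$$
Such a $K$ always exists. It compares the two domains direction by direction, so it can be close to one even when both matrices are badly conditioned.

### 2.3. Estimation Procedure

Our estimator has three steps. The first computes pre-trained embeddings
$$
P\in\operatorname*{argmin}_{U\in\mathbb R^{d\times r}}\|X_p-\mathcal A_p(UU^\top)\|^2 .
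$$
Write $\Theta(\Delta)=(P+\Delta)(P+\Delta)^\top$. The second step denoises the gold responses. It finds $(\widetilde\Delta,\widetilde M)\in\mathbb R^{d\times r}\times\mathbb R^{d\times d}$ that comes within $\tau_g^2$ of the infimum of
$$
\frac1{n_g}\|X_g-\mathcal A_g(\Theta(\Delta)+M)\|^2+\operatorname{pen}(\Delta,M), \tag{2}
$$
where
$$
\operatorname{pen}(\Delta,M)=2C_0^2\tau_g^2\,m_{\|\Delta\|_{2,0}}+2C_0\tau_g\sqrt{\beta_gd}\,\|M\|_* .
$$
Here $\beta_g$ is defined in Assumption 3, and $C_0$ is the absolute constant of Lemma 1. With $\widetilde X=\mathcal A_g(\Theta(\widetilde\Delta)+\widetilde M)$, the third step returns
$$
\widehat U_g\in\operatorname*{argmin}_{U\in\mathbb R^{d\times r}}\ \frac1{n_g}\|\widetilde X-\mathcal A_g(UU^\top)\|^2+\lambda\|U-P\|_{2,1}. \tag{3}
$$
This is the objective of XZBB, applied to denoised responses and without their constraint involving $L$. The penalty no longer has to dominate the raw noise, so $\lambda$ can be much smaller.

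## 3. Group-Sparse Transfer Learning

We state the assumptions (§3.1) and the main bound (§3.2). We then give a sufficient condition for quadratic compatibility (§3.3), an efficient algorithm (§3.4), and its application to word counts (§3.5).

### 3.1. Assumptions

**Assumption 1.** For some $\alpha_p>0$, $\|\bar{\mathcal A}_p(Z)\|^2\ge\alpha_p\|Z\|_F^2$ whenever $\operatorname{rank}(Z)\le2r$.

**Assumption 2 (quadratic compatibility).** For some $\kappa>0$, every $H$ with $\|H_{J^c}\|_{2,1}\le7\|H_J\|_{2,1}$ satisfies
$$
\|\bar{\mathcal A}_g(HU_g^{*\top}+U_g^*H^\top+HH^\top)\|^2\ge\frac\kappa s\|H_J\|_{2,1}^2 .
$$

**Assumption 3.** $\|\bar{\mathcal A}_g(Z)\|^2\le\beta_g\|Z\|_F^2$ whenever $\operatorname{rank}(Z)\le1$.

All three are hypotheses of Theorem 1 of XZBB. That theorem also requires an upper restricted eigenvalue $\beta_p<3\alpha_p/2$, a known bound $L\ge\|\Delta^*\|_{2,1}$, and a lower bound on $n_p$. We need none of these.

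### 3.2. Main Result

**Theorem 1.** *Let Assumptions 1–3 hold. Define*
$$
G=\tau_g\sqrt{\frac{s(m+t)}{\kappa}},\qquad
\rho=\frac{\tau_p\,d\sqrt r}{\sqrt{\alpha_p}\,\sigma_*},\qquad
\chi=\min\Big\{\sqrt{\theta G\rho},\ \theta\rho\sqrt{sr/d}\Big\},
$$
*where $\theta=K\sigma_*\sqrt{\beta_g/\kappa}$, and take $\lambda=\kappa(G+\chi)/s$. Then, with probability at least $1-\delta$,*
$$
\ell(\widehat U_g,U_g^*)\le C\,(G+\rho+\chi).
$$

The proof is in Appendix B. The gold term $G$ is the cost of locating and re-estimating $s$ words. It depends on the embeddings and the design only through $\kappa$. The proxy term $\rho$ is the cost of learning the other words.

The interaction $\chi$ is $\mathcal O(G+\rho)$ in two situations. One is $\rho\le G/\theta$, which holds once the proxy sample is large enough. The other is $\theta^2=\mathcal O(1+d/(sr))$, for any noise levels.

The denoising step does not use $s$. As in XZBB, the best $\lambda$ depends on unknown parameters. The proof shows that misjudging it by a factor $a$ costs at most a factor $a$ in the bound.

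### 3.3. Quadratic Compatibility Condition

The following property says that no direction of the embedding space is carried by a few words.

**Definition 1.** A matrix $U$ of full column rank is *$(k,\mu)$-spread* if $\|U_Sx\|\le\mu\|Ux\|$ for all $x$ and all $|S|\le k$.

If all rows have norm at most $D/\sqrt d$, this holds with $\mu=D\sqrt{k/d}/\sigma_r(U)$. For any fixed $\mu$, it also holds for random sign matrices when $k$ and $r$ are small constant fractions of $d$ (Appendix D).

**Proposition 1.** *Suppose that $\|\bar{\mathcal A}_g(Z)\|^2\ge\alpha_g\|Z\|_F^2$ whenever $\operatorname{rank}(Z)\le2r$, and that $U_g^*$ is $(s,1/18)$-spread. Then Assumption 2 holds with $\kappa=\frac38\alpha_g\sigma_r^2(U_g^*)$.*

The proof is in Appendix A. For comparison, take a flat spectrum, with embeddings and shifts of unit-order length. The sufficient condition in Proposition 1 of XZBB then requires $s=\mathcal O(\sqrt{d/r})$, whereas ours allows $s$ proportional to $d$.

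### 3.4. Efficient Computation

We do not know how to solve (2) and (3) efficiently in general. For nearly isometric designs, a simpler method suffices. Let $P$ now be any pre-trained embedding matrix, independent of the gold sample, with
$$
\|PP^\top-\Theta_p^*\|_F\le\varepsilon \tag{4}
$$
for some $\varepsilon>0$. Define $\|B\|_P=\|BP^\top\|_F$ and the convex set $\mathcal C=\{\Delta:\Delta^\top\Delta\preceq4K^2P^\top P\}$.

**Algorithm 1.** Start from $\Delta_0=0$ and repeat the following steps $\lceil\log_2(\|PP^\top\|_F/\varepsilon)\rceil$ times.

1. Compute
$$W=\Delta_k+\operatorname{sym}\Big(\frac1{n_g}\mathcal A_g^*\big(X_g-\mathcal A_g(\Theta(\Delta_k))\big)\Big)P(P^\top P)^{-1}.$$
2. Let $S$ index the $s$ rows of $WP^\top$ with the largest norms.
3. Let $\Delta_{k+1}$ be the projection of $W_S$ onto $\mathcal C$ in the norm $\|\cdot\|_P$.

Return $\widehat U_g^{HT}=P+\Delta_k$, using the last iterate.

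Step 3 minimizes a convex quadratic over a linear image of a spectral-norm ball, so it can be solved to any accuracy in polynomial time. The design needs to be nearly isometric only on a small family of matrices.

**Definition 2.** $\mathcal A_g$ is an *$\omega$-isometry around $P$* if $\big|\|\bar{\mathcal A}_g(Z)\|^2-\|Z\|_F^2\big|\le\omega\|Z\|_F^2$ for all
$$
Z=a\big(\Theta_g^*-\Theta(\Delta)\big)+\operatorname{sym}(BP^\top),\qquad a\in\mathbb R,\quad\|\Delta\|_{2,0}\le s,\quad\|B\|_{2,0}\le2s .
$$

**Theorem 2.** *Suppose that (4) holds, $U_p^*$ is $(2s,\mu)$-spread, $\mathcal A_g$ is an $\omega$-isometry around $P$, and*
$$
K\max\{\mu,\ \omega,\ \varepsilon/\sigma_*^2\}\le1/100 .
$$
*Then, with probability at least $1-e^{-t}$,*
$$
\ell(\widehat U_g^{HT},U_g^*)\le\frac C{\sigma_*}\Big(\tau_g\sqrt{s(m+t)}+\sqrt d\,\varepsilon\Big).
$$

**Corollary 1.** *Let both designs be gaussian and let $U_p^*$ be $(2s,1/(100K))$-spread. Suppose that*
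$$
n_g\ge CK^2(m+t),\qquad n_p\ge Cdr\big(1+K^2\sigma_p^2/\sigma_*^4\big).
$$
*Then a polynomial-time estimator has error at most $C\sigma_*^{-1}\big(\tau_g\sqrt{s(m+t)}+\tau_pd\sqrt r\big)$ with probability at least $1-\delta$.*

The proofs are in Appendix C. Neither the error nor the sample sizes involve the largest singular value. We do not know the best dependence on $K$. For very large $K$ the problem resembles the recovery of a jointly sparse and low-rank matrix, whose computational difficulty is discussed by Foucart et al. (2019).

### 3.5. Word Embeddings

A subgaussian analysis misses the fact that rare events have small variance. In the count model, let $PP^\top$ be a nearest positive semidefinite matrix of rank at most $r$ to $\operatorname{sym}(Y_p)$. The symmetrized residual in Algorithm 1 becomes $\operatorname{sym}(Y_g)-\Theta(\Delta_k)$.

**Corollary 2.** *Suppose that all entries of $\Theta_p^*$ and $\Theta_g^*$ lie in $[0,v]$, that $U_p^*$ is $(2s,1/(100K))$-spread, and that the corpus lengths satisfy*
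$$
n_g\ge t_d\max\Big\{\frac1{r\sigma_*^2},\frac{vs}{\sigma_*^4}\Big\},\qquad n_p\ge\frac{CK^2v\,d\,r\,t_d}{\sigma_*^4}.
$$
*Run Algorithm 1 with $\varepsilon$ a suitable constant multiple of $\sqrt{vdr\,t_d/n_p}$. Then, with probability at least $1-\delta$,*
$$
\ell(\widehat U_g^{HT},U_g^*)\le\frac{C\sqrt{v\,r\,t_d}}{\sigma_*}\Big(\frac s{\sqrt{n_g}}+\frac d{\sqrt{n_p}}\Big).
$$

The proof is in Appendix C. Corollary 1 of XZBB has the subgaussian parameter $\sigma^2$ in place of $v$. When the probabilities sum to one and $v\le1/2$, some entry $p$ lies in $[d^{-2},1/2]$. The tail bound $p\le e^{-1/(8\sigma^2)}$ then forces $\sigma^2\ge1/(16\log d)$.

For $v\asymp d^{-2}$ and fixed $K$ and $\delta$, our bound is therefore smaller by a factor of order at least $d/\log d$. Suppose also that $r$ is fixed and $\sigma_*^2\asymp1/d$, so that $\|U_p^*\|_{2,1}\asymp1$. The earlier proxy term is then small only when $n_p\gg d^3/\log d$, while ours is small when $n_p\gg d\log d$. The gain is smaller when a few word pairs are very frequent.

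## 4. Comparing Error Bounds

We compare our bounds first with the best that any estimator can achieve, and then with the bound of XZBB.

### 4.1. Lower Bound

Our lower bound holds in a neighborhood of any well-spread matrix $U_0$. It uses the sampling model only through the inequalities
$$
\mathrm{KL}\big(\mathbb P_{g,U}\,\|\,\mathbb P_{g,U_0}\big)\le\frac{\|UU^\top-U_0U_0^\top\|_F^2}{\tau_g^2},\qquad
\mathrm{KL}\big(\mathbb P_{p,U}\,\|\,\mathbb P_{p,U_0}\big)\le\frac{\|UU^\top-U_0U_0^\top\|_F^2}{\tau_p^2}, \tag{5}
$$
where $\mathbb P_{g,U}$ and $\mathbb P_{p,U}$ are the laws of the two samples under embeddings $U$. These hold for $N(0,\sigma^2)$ noise with isometric or gaussian designs.

**Theorem 3.** *Let $U_0$ be $(2k,1/2)$-spread with $k\ge s$, and let $\bar\sigma=\sigma_{\lfloor r/2\rfloor+1}(U_0)$. Let $h\le\sigma_r(U_0)/4$, and assume (5) whenever $\|U-U_0\|_F\le h$. Suppose that $\tau_p\le\tau_g$ and $\max\{\tau_g\sqrt m,\tau_p\sqrt{dr}\}\le h\bar\sigma$.*

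*Then for every estimator $\widehat U$ there are $U_p^*,U_g^*$ within Frobenius distance $h$ of $U_0$, differing in at most $s$ rows, such that with probability at least $1/4$,*
$$
\ell(\widehat U,U_g^*)\ge\frac c{\bar\sigma}\Big(\tau_g\,s\sqrt{r+\log(ek/s)}+\tau_p\,k\sqrt r\Big).
$$

**Corollary 3.** *Let the noise be gaussian. Let the designs be isometric, or gaussian with $n_g\ge Cm$ and $n_p\ge Cdr$. Consider all pairs differing in at most $s$ rows for which $\sigma_*\ge\varsigma$, $U_p^*$ is $(2s,1/200)$-spread, and $K=2$ is admissible. Suppose that*
$$
r,s\le cd,\qquad\tau_p\le\tau_g,\qquad\tau_g\sqrt m+\tau_p\sqrt{dr}\le c\varsigma^2 .
$$
*Then the smallest error that can be guaranteed with probability $0.9$ over this class has order*
$$
\varsigma^{-1}\Big(\tau_g\,s\sqrt{r+\log(ed/s)}+\tau_p\,d\sqrt r\Big),
$$
*and it is attained in polynomial time.*

The proofs are in Appendix D, where we also derive three consequences. Neither $G$ nor $\rho$ can be reduced in Theorem 1. For gaussian designs, the rate cannot hold at all noise levels unless $n_g\gtrsim m$. For long corpora with $n_p\ge n_g$, Corollary 2 is optimal up to a factor $\sqrt{\log d}$.

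### 4.2. Comparison of Error Bounds

Up to absolute constants, Theorem 1 of XZBB gives the bound $G_X+\rho_X$, where
$$
G_X=\frac{s\tau_g\sqrt{\beta_g}}\kappa\Big(\sigma_1(U_g^*)\sqrt{r+t_d}+L\sqrt{t_d}\Big),\qquad
\rho_X=\frac{\sqrt{\beta_p}}{3\alpha_p-2\beta_p}\cdot\frac{\tau_pd\sqrt r}{\sigma_*}.
$$

**Proposition 2.** *Assume the hypotheses of that theorem, and take the smallest admissible $K$. Put $\Gamma=\sqrt{\beta_g/\kappa}\,\big(\sigma_1(U_g^*)+L/\sqrt r\big)$. Then*
$$
G\le\frac{CG_X}\Gamma,\qquad\rho\le\rho_X,\qquad\chi\le C\sqrt{G_X\rho_X},\qquad
\Gamma\ge\frac{\sigma_1(U_g^*)+L/\sqrt r}{2\sigma_r(U_g^*)} .
$$

The proof is in Appendix B. Thus Theorem 1 is never worse than the earlier bound, up to a constant. For a flat spectrum with unit-order embeddings and shifts, we have $\sigma_r\asymp\sqrt{d/r}$ and $L\asymp s$. This gives $\Gamma\gtrsim s/\sqrt d$, which is of order $\sqrt d$ when a fixed fraction of the words change meaning.

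| | XZBB | This paper | Lower bound |
|---|---|---|---|
| Gold term | at least $\Gamma G$ | $G$ | $G$ |
| Proxy term | at least $\rho$ | $\rho$ | $\rho$ |
| Noise variance charged to counts | at least $1/\log d$ | $v\log d$ | $v$ |

*Table 1. Error terms up to absolute constants, for fixed $\delta$. Theorem 1 also has the interaction $\chi$, and Theorem 2 does not.*

## 5. Conclusions

The cost of adapting well-spread embeddings is governed by the number of words that change, the embedding dimension and the weakest singular value. The total shift and the largest singular value need not enter. We have determined the minimax rate and attained it efficiently, with the smallest possible order of gaussian gold samples when $K$ is bounded.

Two questions remain. We do not know whether the interaction term is sharp under quadratic compatibility alone, or whether that condition alone permits efficient estimation.

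## Appendix A. Quadratic Compatibility Condition

Lemmas 4–6, used throughout the appendices, are proved in Appendix E.

**Proof of Proposition 1.** Write $U=U_g^*$, and let $Q$ be an orthonormal basis of its column space. Take $H$ with $\|H_{J^c}\|_{2,1}\le7\|H_J\|_{2,1}$. Split $J^c$ into blocks $S_1,S_2,\dots$ of $s$ rows, in decreasing order of row norm. Then $\|H_{S_{i+1}}\|_F\le\|H_{S_i}\|_{2,1}/\sqrt s$, so
$$
\|Q^\top H\|_F\le\frac1{18}\Big(\|H_J\|_F+\|H_{S_1}\|_F+\frac{\|H_{J^c}\|_{2,1}}{\sqrt s}\Big)\le\frac12\|H\|_F .
$$
Put $V=U+H$. For every orthogonal $R$,
$$
\|V-UR\|_F^2\ge\|(\mathbf I-QQ^\top)H\|_F^2\ge\tfrac34\|H\|_F^2 .
$$
Lemma 4 now gives $\|VV^\top-UU^\top\|_F^2\ge\frac38\sigma_r^2(U)\|H\|_F^2$. The matrix on the left has rank at most $2r$, and $\|H\|_F^2\ge\|H_J\|_{2,1}^2/s$. ∎

## Appendix B. Error Bound of the Transfer Learning Estimator

We first record the consequences of (4). Rotate $U_p^*$ and $U_g^*$ together so that $P^\top U_p^*$ is positive semidefinite. This preserves all of our assumptions. Define
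$$
\nu=P-U_p^*,\qquad M^*=\Theta_g^*-\Theta(\Delta^*)=-(\nu U_g^{*\top}+U_g^*\nu^\top+\nu\nu^\top).
$$
We have $\|\nu U_g^{*\top}\|_F\le K\|\nu U_p^{*\top}\|_F$ and $\operatorname{rank}(M^*)\le2r$. Lemma 4 therefore yields
$$
\|\nu\|_F\le\frac{\sqrt2\,\varepsilon}{\sigma_*},\qquad\|M^*\|_F\le5K\varepsilon,\qquad\|M^*\|_*\le8\sqrt r\,K\varepsilon . \tag{6}
$$
We condition on the proxy sample, and write
$$
z=\epsilon_g/\sqrt{n_g},\qquad f(\Delta,M)=\bar{\mathcal A}_g\big(\Theta(\Delta)+M-\Theta_g^*\big).
$$

**Lemma 1.** *Under Assumption 3, with probability at least $1-3e^{-t}$, all $\Delta$ and $M$ satisfy*
$$
|\langle z,f(\Delta,M)\rangle|\le C_0\tau_g\Big(\sqrt{m_{\|\Delta\|_{2,0}}+t}\ \|f(\Delta,M)\|+\sqrt{\beta_gd}\,\|M\|_*\Big).
$$

*Proof.* Let $\mathcal K=\{\bar{\mathcal A}_g(M):\|M\|_*\le1\}$. By Lemma 6, with probability at least $1-e^{-t}$,
$$
\sup_{y\in\mathcal K}|\langle z,y\rangle|=\|\bar{\mathcal A}_g^*(z)\|\le C\tau_g\sqrt{\beta_gd}. \tag{7}
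$$
The same lemma, applied to a gaussian vector, bounds the gaussian width by $w(\mathcal K)\le C\sqrt{\beta_gd}$.

Fix $k\in\{0,\dots,d\}$ and put $u_k=m_k+t$. Sudakov's inequality states that the covering numbers satisfy $\eta\sqrt{\log\mathcal N(\mathcal K,\eta)}\le Cw(\mathcal K)$ (Vershynin 2018, §7.4). Hence $\mathcal K$ contains a net of radius $C\sqrt{\beta_gd/u_k}$ with at most $e^{u_k}$ points.

For each net point $y_0$ and each set $S$ of $k$ rows, consider the map
$$
(\Delta_S,a)\mapsto f(\Delta_S,0)+ay_0 .
$$
It is a quadratic polynomial in $kr+1$ variables. There are at most $\binom dke^{u_k}$ such maps. By Lemma 5, except with probability $e^{-u_k}\le e^{-t-k}$, every value $q$ of these maps satisfies
$$
|\langle z,q\rangle|\le C\tau_g\sqrt{u_k}\,\|q\|. \tag{8}
$$
The failure probabilities sum over $k$ to less than $2e^{-t}$.

Now take any $(\Delta,M)$, with $k=\|\Delta\|_{2,0}$ and $a=\|M\|_*$. Write $\bar{\mathcal A}_g(M)=ay$ with $y\in\mathcal K$, and let $y_0$ be the nearest net point. Then $f(\Delta,M)=q+a(y-y_0)$, where $q$ satisfies (8) and
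$$
\|q\|\le\|f(\Delta,M)\|+Ca\sqrt{\beta_gd/u_k}.
$$
Apply (8) to $q$, and (7) to $y$ and $y_0$. ∎

**Proof of Theorem 1.**

*First step.* Let $D=PP^\top-\Theta_p^*$. Optimality gives $\|\mathcal A_p(D)\|^2\le2\langle\epsilon_p,\mathcal A_p(D)\rangle$. Apply Lemma 5 to the map $U\mapsto\mathcal A_p(UU^\top-\Theta_p^*)$, and then use Assumption 1. With probability at least $1-e^{-t}$, (4) holds with $\varepsilon=C\tau_p\sqrt{dr/\alpha_p}$. By (6), $\|\nu\|_{2,1}\le C\rho$.

*Second step.* On the event of Lemma 1,
$$
2|\langle z,f\rangle|\le\tfrac12\|f\|^2+\operatorname{pen}+2C_0^2\tau_g^2t .
$$
The objective (2) minus $\|z\|^2$ equals $\|f\|^2-2\langle z,f\rangle+\operatorname{pen}$. It therefore lies between
$$
\tfrac12\|f\|^2-2C_0^2\tau_g^2t\qquad\text{and}\qquad\tfrac32\|f\|^2+2\operatorname{pen}+2C_0^2\tau_g^2t .
$$
We compare $(\widetilde\Delta,\widetilde M)$ with two candidates. At $(\Delta^*,M^*)$ we have $f=0$. At $(\Delta^*,0)$, Assumption 3 and the singular value decomposition give $\|f\|\le\sqrt{\beta_g}\|M^*\|_*$. Writing $\xi=\|f(\widetilde\Delta,\widetilde M)\|$ and using (6), we obtain
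$$
\xi^2\le C\tau_g^2(m+t)+C\min\big\{\tau_g\sqrt{\beta_gdr}\,K\varepsilon,\ \beta_grK^2\varepsilon^2\big\}.
$$
Multiply by $s/\kappa$. The first term becomes $CG^2$. The two terms in the minimum are at most $C\theta G\rho$ and $C\theta^2\rho^2sr/d$, since $s\sqrt r\le\sqrt{sm}$. Thus
$$
\xi^2\le C\frac\kappa s(G+\chi)^2. \tag{9}
$$

*Third step.* Put $H=\widehat U_g-U_g^*$, and define
$$
x=\|H_J\|_{2,1},\qquad y=\|H_{J^c}\|_{2,1},\qquad b=\|\bar{\mathcal A}_g(\widehat U_g\widehat U_g^\top-\Theta_g^*)\|.
$$
The squared loss in (3) equals $\xi^2$ at $U_g^*$, and is at least $b^2/2-\xi^2$ at $\widehat U_g$. Since $U_g^*-P=-\nu$ outside $J$,
$$
\|\widehat U_g-P\|_{2,1}-\|U_g^*-P\|_{2,1}\ge y-x-2\|\nu\|_{2,1}.
$$
Optimality therefore gives
$$
\frac{b^2}{2\lambda}+y\le x+w,\qquad\text{where }w=\frac{2\xi^2}\lambda+2\|\nu\|_{2,1}.
$$
If $x\le w$, then $x+y\le3w$. Otherwise $y\le2x$, so Assumption 2 applies and gives $\kappa x^2/(2\lambda s)\le2x$. In that case $x+y\le12\lambda s/\kappa$. For every $\lambda>0$ we thus have
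$$
\|H\|_{2,1}\le\frac{6\xi^2}\lambda+\frac{12\lambda s}\kappa+6\|\nu\|_{2,1}.
$$
Substituting (9) and the value of $\lambda$ completes the proof. The total failure probability is at most $4e^{-t}\le\delta$. ∎

**Proof of Proposition 2.** Choose a unit vector $x$ with $\|U_g^*x\|=\sigma_r(U_g^*)$. Apply Assumptions 2 and 3 to $H=a\mathbf 1_Jx^\top$ with $a>0$. This gives
$$
a\sqrt{\kappa s}\le\sqrt{\beta_g}\big(2a\sqrt s\,\sigma_r(U_g^*)+a^2s\big).
$$
Letting $a\to0$ yields $\sqrt\kappa\le2\sqrt{\beta_g}\,\sigma_r(U_g^*)$, which proves the lower bound on $\Gamma$.

Next, $G\le Cs\tau_g\sqrt{(r+t_d)/\kappa}$ and $(r+t_d)/r\le2t_d$. Hence $\Gamma G\le CG_X$. The inequality $3\alpha_p-2\beta_p\le\sqrt{\alpha_p\beta_p}$ gives $\rho\le\rho_X$.

Finally, the smallest $K$ satisfies $K\sigma_*\le\max\{\sigma_*,\sigma_1(U_g^*)\}$. Also $\sqrt r\,\sigma_*\le\|U_p^*\|_F\le\sqrt r\,\sigma_1(U_g^*)+L$. Thus $\theta\le\Gamma$, and $\chi^2\le\Gamma G\rho\le CG_X\rho_X$. ∎

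## Appendix C. Error Bound of the Efficient Estimator

We keep the alignment and notation of (6). Let $\Pi=P(P^\top P)^{-1}P^\top$, and define
$$
E=\operatorname{sym}\big(\mathcal A_g^*(\epsilon_g)/n_g\big),\qquad\zeta=\max_{|S|\le2s}\|(E\Pi)_S\|_F .
$$
The map $Z\mapsto(Z\Pi)_S$ is the orthogonal projection onto $\{BP^\top:B=B_S\}$. For symmetric $Z$, it follows that
$$
\|(Z\Pi)_S\|_F=\sup\big\{\langle Z,\operatorname{sym}(BP^\top)\rangle:\ B=B_S,\ \|B\|_P\le1\big\}. \tag{10}
$$

**Lemma 2.** *Under the hypotheses of Theorem 2, for any realization of the noise,*
$$
\|\widehat U_g^{HT}-U_g^*\|_{2,1}\le C\big(\sqrt s\,\zeta+\sqrt d\,\varepsilon\big)/\sigma_* .
$$

*Proof.* By (6), $\|\nu x\|\le(0.015/K)\|U_p^*x\|$ for all $x$. Hence $\|Px\|\ge0.985\|U_p^*x\|$, and $P$ is $(2s,0.03/K)$-spread. Also
$$
\|\Delta^*x\|\le(K+\mu)\|U_p^*x\|\le2K\|Px\|,
$$
so $\Delta^*\in\mathcal C$. For every $\Delta\in\mathcal C$ and every $B$,
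$$
\|B\Delta^\top\|_F\le2K\|B\|_P. \tag{11}
$$
Setting rows to zero preserves membership in $\mathcal C$. The projection in step 3 therefore keeps zero rows at zero, and every iterate has at most $s$ nonzero rows.

Fix an iteration, and put $H_k=\Delta^*-\Delta_k$ and $S'=S\cup J$. In the norm $\|\cdot\|_P$, the matrix $W_S$ is a best $s$-row approximation of $W_{S'}$. Projection onto $\mathcal C$ is nonexpansive, so
$$
\|H_{k+1}\|_P\le\|W_S-W_{S'}\|_P+\|W_{S'}-\Delta^*\|_P\le2\|(W-\Delta^*)_{S'}\|_P. \tag{12}
$$
Expand the current residual as
$$
D=\Theta_g^*-\Theta(\Delta_k)=H_kP^\top+N+M^*,\qquad N=PH_k^\top+H_k\Delta^{*\top}+\Delta_kH_k^\top .
$$
With $F=\operatorname{sym}(\bar{\mathcal A}_g^*\bar{\mathcal A}_g(D))-D$, step 1 gives
$$
(W-\Delta^*)P^\top=-H_kP^\top+(D+F+E)\Pi=(N+M^*+F+E)\Pi .
$$

We bound these terms on the rows in $S'$. By (11), $\|N\|_F\le5K\|H_k\|_P$. The matrix $N$ has at most $2s$ nonzero *columns*, so the spread of $P$ gives
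$$
\|N\Pi\|_F\le(0.03/K)\|N\|_F\le0.15\|H_k\|_P .
$$
Next take $Z=\operatorname{sym}(BP^\top)$ with $B=B_{S'}$. Definition 2 applies on the whole span of $D$ and $Z$, so polarization gives $|\langle F,Z\rangle|\le\omega\|D\|_F\|Z\|_F$. By (10) and (6),
$$
\|(F\Pi)_{S'}\|_F\le\omega\big(6K\|H_k\|_P+5K\varepsilon\big)\le0.06\|H_k\|_P+0.05\varepsilon .
$$
The remaining two terms are at most $5K\varepsilon$ and $\zeta$. Substituting into (12),
$$
\|H_{k+1}\|_P\le\tfrac12\|H_k\|_P+11K\varepsilon+2\zeta .
$$
By (11), $\|H_0\|_P\le2K\|PP^\top\|_F$. The last iterate therefore satisfies $\|H_k\|_P\le24K\varepsilon+4\zeta$. If step 3 returns a feasible point on the same rows within $\eta$ of the exact projection, this bound increases by at most $2\eta$.

The output error is $\nu-H_k$, and $H_k$ has at most $2s$ nonzero rows. Hence
$$
\|\nu-H_k\|_{2,1}\le\sqrt d\,\|\nu\|_F+\frac{\sqrt{2s}\,(24K\varepsilon+4\zeta)}{0.985\,\sigma_*}.
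$$
The $2s$ largest coordinates of a vector carry at least a fraction $2s/d$ of its squared norm, so $\mu^2\ge2s/d$. Thus $K\sqrt{2s}\le\sqrt d/100$, and the result follows. ∎

**Proof of Theorem 2.** Apply Lemma 5 to the linear maps $B_S\mapsto\bar{\mathcal A}_g(\operatorname{sym}(B_SP^\top))$ with $|S|=2s$. By (10) and Definition 2, $\zeta\le C\tau_g\sqrt{m+t}$ with probability at least $1-e^{-t}$. Now apply Lemma 2. ∎

**Proof of Corollary 1.** We use the following deviation inequality of Liaw et al. (2017). For a gaussian design and a fixed set $\mathcal T$ of unit matrices, with probability at least $1-e^{-t}$,
$$
\sup_{Z\in\mathcal T}\big|\|\bar{\mathcal A}(Z)\|-1\big|\le C\big(w(\mathcal T)+\sqrt t\big)/\sqrt n. \tag{13}
$$

By Lemma 5, the unit matrices of rank at most $4r$ have width at most $C\sqrt{dr}$. So $\bar{\mathcal A}_p$ preserves their squared norms to within $1/10$. Lemma 6 then gives $\|\mathcal A_p^*(\epsilon_p)\|/n_p\le\lambda_0$, where $\lambda_0=C\tau_p\sqrt d$.

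Under these two conditions, Candès and Plan (2011, Lemma 3.2) show that the convex program
$$
\min\|\Theta\|_*\quad\text{subject to}\quad\|\mathcal A_p^*(X_p-\mathcal A_p(\Theta))\|/n_p\le\lambda_0
$$
has Frobenius error at most $C\sqrt r\lambda_0$. Passing to a nearest positive semidefinite matrix of rank at most $r$ at most doubles the error. This gives (4) with $\varepsilon=C\tau_p\sqrt{dr}\le\sigma_*^2/(100K)$.

Given $P$, the matrices in Definition 2 are the values of $\binom ds\binom d{2s}$ cubic maps in $3sr+1$ variables. By Lemma 5, their normalizations have width at most $C\sqrt m$. Inequality (13) gives $\omega\le1/(100K)$, and Theorem 2 applies. The four failure probabilities sum to at most $4e^{-t}$. ∎

**Proof of Corollary 2.** Here $\omega=0$ and $E=\operatorname{sym}(Y_g-\Theta_g^*)$.

We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6) in the following form. Let $Z_i$ be independent centered matrices with dimensions at most $d$. Suppose that $\|Z_i\|\le b$, and that $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $V$. Then $\|\sum Z_i\|\le C(\sqrt{Vt_d}+bt_d)$, except with probability $e^{-t}/d$.

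In either domain, $Y-\Theta^*$ is such a sum with $b=1/n$ and $V=vd/n$. Since $r\sigma_*^2\le\operatorname{tr}\Theta_p^*\le dv$, both corpus lengths are at least $t_d/(dv)$. Therefore
$$
\|Y-\Theta^*\|\le C\sqrt{vd\,t_d/n}.
$$
For $D=PP^\top-\Theta_p^*$, optimality gives
$$
\|D\|_F^2\le2\langle Y_p-\Theta_p^*,D\rangle\le2\sqrt{2r}\,\|Y_p-\Theta_p^*\|\,\|D\|_F.
$$
Thus (4) holds with $\varepsilon=C\sqrt{vdr\,t_d/n_p}\le\sigma_*^2/(100K)$.

Let $Q$ be an orthonormal basis of the column space of $U_p^*$. Its rows have norm at most $\sqrt v/\sigma_*$, because the diagonal entries of $\Theta_p^*$ are at most $v$. Each row of $(Y_g-\Theta_g^*)Q$ and of $(Y_g-\Theta_g^*)^\top Q$ is a Bernstein sum with $V=vr/n_g$ and $b=\sqrt v/(\sigma_*n_g)$. Since $n_g\ge t_d/(r\sigma_*^2)$, every row of $EQ$ has norm at most $C\sqrt{vr\,t_d/n_g}$.

Finally, $(\mathbf I-QQ^\top)\Pi=(\mathbf I-QQ^\top)\nu(P^\top P)^{-1}P^\top$ has Frobenius norm at most $C\varepsilon/\sigma_*^2$. Splitting $E\Pi=EQQ^\top\Pi+E(\mathbf I-QQ^\top)\Pi$ gives
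$$
\sqrt s\,\zeta\le Cs\sqrt{\frac{vr\,t_d}{n_g}}+C\sqrt d\,\varepsilon\sqrt{\frac{vs\,t_d}{n_g\sigma_*^4}} .
$$
The last square root is at most one, and Lemma 2 completes the proof. We used Bernstein's inequality $2d+2$ times, so the failure probability is at most $\delta$. ∎

## Appendix D. Lower Bound

The first lemma shows that a rotation cannot hide a small change in the first $k$ rows.

**Lemma 3.** *Let $U_0$ be $(2k,1/2)$-spread. Suppose that $H,H'$ vanish outside the first $k$ rows and $\|H'\|\le\sigma_r(U_0)/4$. Then $\ell(U_0+H,U_0+H')\ge\|H-H'\|_{2,1}$.*

*Proof.* For orthogonal $R$, put $Z=U_0(\mathbf I-R)$. Then
$$
U_0+H-(U_0+H')R=H-H'+Z+H'(\mathbf I-R).
$$
The first $k$ rows contribute at least $\|H-H'\|_{2,1}-\sqrt k(\frac12+\frac14)\|Z\|_F$ to the $\ell_{2,1}$ norm.

Let $A$ be the contribution of the other rows, which are rows of $Z$. Delete the $k$ largest of them. Each remaining row has norm at most $A/k$, so the remaining squared norms sum to at most $A^2/k$. By spread, they sum to at least $\frac34\|Z\|_F^2$. Thus $A\ge\frac{\sqrt3}2\sqrt k\|Z\|_F$, which covers the loss on the first $k$ rows. ∎

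**Proof of Theorem 3.** We build two families, one with $(j,\tau)=(s,\tau_g)$ and one with $(j,\tau)=(k,\tau_p)$.

*The packing.* Put $r'=\lceil r/2\rceil$ and $b=\lfloor k/j\rfloor$. Let $\mathcal W$ be spanned by the $r'$ weakest right singular vectors of $U_0$, so that $\|U_0x\|\le\bar\sigma\|x\|$ on $\mathcal W$. By volume comparison, a maximal $1/64$-separated subset of $\{x\in\mathcal W:1/2\le\|x\|\le1\}$ has at least $(1-2^{-r'})64^{r'}\ge32^{r'}$ points.

Choose $j$ disjoint blocks of $b$ rows among the first $k$. In each block, select one row and fill it with $a$ times one of these points. This gives $q\ge32^{r'}b$ choices per block.

At most $2^jq^{j/2}$ of these matrices differ from a given one in fewer than $j/2$ blocks. Greedy selection therefore gives a family $\mathcal H$ whose members differ pairwise in at least $j/2$ blocks, with
$$
\log|\mathcal H|\ge\Lambda_j:=\frac j2\big(r'\log8+\log b\big)\ge\frac32\log2 .
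$$
Distinct members satisfy $\|H-H'\|_{2,1}\ge aj/128$, and each has $\|H\|_F\le a\sqrt j$.

Choose $a$ by $a\sqrt j=\tau\sqrt{\Lambda_j}/(15\bar\sigma)$. Since $\Lambda_s\le2m$ and $\Lambda_k\le2dr$, we have $\|H\|_F\le h$. Moreover,
$$
\|(U_0+H)(U_0+H)^\top-U_0U_0^\top\|_F\le(2\bar\sigma+h)\|H\|_F\le3\bar\sigma a\sqrt j. \tag{14}
$$

*The tests.* In the first family, set $U_p^*=U_0$ and $U_g^*=U_0+H$. In the second, set $U_p^*=U_g^*=U_0+H$. By (5), (14) and $\tau_p\le\tau_g$, each joint law has divergence at most $18\Lambda_j/225<\Lambda_j/12$ from the law at $(U_0,U_0)$.

By Fano's inequality, every rule for identifying $H$ errs, for some $H$, with probability at least
$$
1-\frac{\Lambda_j/12+\log2}{\Lambda_j}\ge\frac14 .
$$
The loss $\ell$ is a pseudometric. By Lemma 3, any estimator therefore has error at least $aj/256$ with that probability, for some $H$.

Finally, $aj=\tau\sqrt{j\Lambda_j}/(15\bar\sigma)$, where $\Lambda_s\ge cs(r+\log(ek/s))$ and $\Lambda_k\ge ckr$. Taking the larger of the two bounds proves the theorem. ∎

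**Proof of Corollary 3.** Let $S$ be a $d\times r$ matrix of independent signs. An $n\times r$ sign matrix has singular values at most $\sqrt n+C(\sqrt r+u)$ and at least $\sqrt n-C(\sqrt r+u)$, except with probability $2e^{-u^2}$ (Vershynin 2018, Theorem 4.6.1).

Apply this to $S$ and, by a union bound, to all its submatrices with $2k$ rows. For small $c$, $k=\lfloor cd\rfloor$ and $r\le cd$, some realization is $(2k,1/400)$-spread and has all singular values of order $\sqrt d$.

Rescale it to $U_0$ with $\sigma_r(U_0)=2\varsigma$, and put $h=\sigma_r(U_0)/1000$. Every $U$ within $h$ of $U_0$ satisfies $\|(U-U_0)x\|\le10^{-3}\|U_0x\|$. All pairs in Theorem 3 thus belong to the stated class, which gives the lower bound.

The upper bound is Corollary 1 for gaussian designs. For isometric designs the same proof applies, with (13) no longer needed. ∎

**Sharpness of Theorem 1.** For isometric designs, Proposition 1 shows that these same pairs satisfy Assumptions 1–3 with $\alpha_p=\beta_g=1$ and $\kappa\asymp\varsigma^2$. Then $\theta\asymp1$, and for fixed $\delta$ the lower bound has order $G+\rho$.

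**Necessity of $n_g\gtrsim m$.** The following effect is known in sparse regression (Verzelen 2012). Use the first family with a gaussian design and gaussian noise, and write $\varrho=3\bar\sigma a\sqrt s$. As the reference law, let $X_i-\langle A_i,U_0U_0^\top\rangle$ be $N(0,\sigma_g^2+\varrho^2)$ and independent of $A_i$.

By (14), each divergence from this law is at most $\frac{n_g}2\log(1+\varrho^2/\sigma_g^2)$. For small enough $\sigma_g$, we may therefore choose $a$ so that
$$
\varrho^2=\sigma_g^2\big(e^{\Lambda_s/(6n_g)}-1\big).
$$
The same argument gives error at least $c\sqrt s\,\varrho/\bar\sigma$, even when $U_p^*$ is known. Its ratio to the gold term of (1) diverges as $m/n_g\to\infty$.

**Word counts.** Let $v\le1/2$ and $r,s\le cd$. Flip the signs of rows of $S$ to write it as $[\mathbf 1,S']$, and take
$$
U_0=\sqrt{v/2}\,\big[\mathbf 1,\ S'/(2\sqrt r)\big],\qquad h=\min\{\sqrt v/20,\ \sigma_r(U_0)/1000\}.
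$$
The spread is unchanged, and $\bar\sigma\asymp\sigma_r(U_0)$. For every $U$ within $h$ of $U_0$, the entries of $UU^\top$ lie in $[v/4,v]$.

The divergence between Bernoulli laws is at most $(p-p_0)^2/(p_0(1-p_0))$, so (5) holds with $\tau^2=v/(8n)$. For sufficiently large $n_g\le n_p$, Theorem 3 matches Corollary 2 up to a factor $C\sqrt{t_d}$, over matrices with entries in $[0,v]$.

## Appendix E. Useful Lemmas

The first lemma is a weighted form of Lemma 6 of Ge et al. (2017). Its hypothesis can always be arranged by rotating $U$.

**Lemma 4.** *Suppose that $V^\top U$ is symmetric positive semidefinite, and put $N=V-U$. Then*
$$
\max\{\|NU^\top\|_F,\ \|NN^\top\|_F\}\le\sqrt2\,\|VV^\top-UU^\top\|_F .
$$

*Proof.* With $S=V+U$, we have $VV^\top-UU^\top=\operatorname{sym}(NS^\top)$. The matrix $N^\top S=V^\top V-U^\top U$ is symmetric, so
$$
\|VV^\top-UU^\top\|_F^2=\tfrac12\|NS^\top\|_F^2+\tfrac12\operatorname{tr}\big((N^\top S)^2\big)\ge\tfrac12\|NS^\top\|_F^2 .
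$$
The claim follows from $S^\top S\succeq U^\top U$ and $S^\top S\succeq N^\top N$. ∎

**Lemma 5.** *Let $q_1,\dots,q_N:\mathbb R^p\to\mathbb R^n$ be polynomial maps of degree at most three, and let $\mathcal T=\{q_i(x)/\|q_i(x)\|:q_i(x)\ne0\}$. Then $w(\mathcal T)\le C\sqrt{p+\log N}$. If $z$ has independent $\tau$-subgaussian coordinates and $u\ge1$, then with probability at least $1-e^{-u}$,*
$$
\sup_{y\in\mathcal T}|\langle z,y\rangle|\le C\tau\sqrt{p+\log N+u}.
$$

*Proof.* Consider the half-spaces $\{g:\langle g,y\rangle>0\}$ for $y\in\mathcal T$. By Warren's theorem, $k\ge p$ polynomials of degree at most three in $p$ variables realize at most $(24ek/p)^p$ sign vectors (Goldberg and Jerrum 1995, Corollary 2.1). If the half-spaces shatter $k\ge p$ points, then $2^k\le N(24ek/p)^p$. Their VC dimension is therefore at most $V=C(p+\log N)$.

Under any probability measure, a class of VC dimension at most $V$ has $L^2$ covering numbers at most $(2/\eta)^{CV}$ for $\eta\in(0,1)$ (Vershynin 2018, Theorem 8.3.18). Under the standard gaussian measure, the squared $L^2$ distance between the half-spaces of $y$ and $y'$ is $\angle(y,y')/\pi\ge\|y-y'\|/\pi$. Consequently
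$$
\log\mathcal N(\mathcal T,\eta)\le CV\log(C/\eta)\qquad\text{for }0<\eta\le2 .
$$
The entropy integral of $\mathcal T\cup\{0\}$ is thus at most $C\sqrt V$. Both claims follow from Dudley's inequality and its tail form (Vershynin 2018, Theorems 8.1.3 and 8.1.6). ∎

**Lemma 6.** *Suppose that $\|\bar{\mathcal A}(Z)\|^2\le\beta\|Z\|_F^2$ for all rank-one $Z$. If $z$ has independent $\tau$-subgaussian coordinates, then $\|\bar{\mathcal A}^*(z)\|\le C\tau\sqrt{\beta(d+u)}$ with probability at least $1-e^{-u}$.*

*Proof.* For unit vectors $x,y$, the variable $x^\top\bar{\mathcal A}^*(z)y=\langle z,\bar{\mathcal A}(xy^\top)\rangle$ is $\tau\sqrt\beta$-subgaussian. The operator norm is at most twice the maximum of this variable over pairs from a $1/4$-net of the sphere. There is such a net with at most $9^d$ points, and a union bound completes the proof. ∎
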